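\documentclass[11pt]{article}
\usepackage[letterpaper,textwidth=16cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vp}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{On the small-ball counterpart of the spherical\\
Rademacher--Gaussian comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S=a_1U_1+\dots+a_nU_n$, with real $a_i$ and independent $U_i$ uniform on
the unit sphere in $\R^d$, $d\ge2$, and put $a^2=(a_1^2+\dots+a_n^2)/d$,
$a\ge0$. We prove the lower-tail comparison
\[
 \P(\|S\|\le u)\le c_d\,\P(a\|Z_{d-1}\|\le u),\qquad u\in\R,
\]
in which $Z_{d-1}$ is standard normal in $\R^{d-1}$ and
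$c_d=1/\P(\|Z_{d-1}\|^2\le d)<2$. The constant is optimal for every $d\ge2$,
and the loss of one degree of freedom is unavoidable. We also find the supremum
of $\P(\|S\|\le u)$ over unit vectors of coefficients, up to a factor that
tends to $1$ as $d\to\infty$, uniformly in $0<u<1$. To this precision, two equal
coefficients are extremal below the radius $\frac12(2/e)^{d/2}$, and the
Gaussian limit is extremal above it.
\end{abstract}

A normal approximation has a small absolute error, and so it says little about
events that are themselves rare. A comparison inequality is more informative
there, because it bounds the ratio of a probability to its Gaussian counterpart
however small the two may be.

The length of a random vector can be atypical in two ways, and they have
different causes. A sum of many bounded vectors is very long only if many of
them point the same way, which moments detect well. A sum can be very short
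because just two terms nearly cancel. One should therefore not expect the two
tails to obey the same comparison. This note finds the lower-tail comparison,
with its best constant, for sums of spherically invariant vectors.

Throughout, $d\ge2$, and $U,U_1,U_2,\dots$ are independent and uniform on the
unit sphere of the Euclidean space $(\R^d,\|\cdot\|)$. By $Z_k$ we denote a
standard normal vector in $\R^k$. Given real $a_1,\dots,a_n$, put
\[
 S:=a_1U_1+\dots+a_nU_n,\qquad a:=\sqrt{(a_1^2+\dots+a_n^2)/d},
\]
so that $S$ and $aZ_d$ have the same covariance. The upper-tail comparison is
\begin{equation}\label{eq:upper}
 \P(\|S\|>u)\le c\,\P(a\|Z_d\|>u).
\end{equation}
It was conjectured by Oleszkiewicz and proved by Nayar and Tkocz \cite{NT} with
$c=397$. Pinelis \cite{P16} obtained $c=2e^3/9$ from the comparison of
bisubharmonic moments due to Baernstein and Culverhouse \cite{BC}. For the
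original inequality, with random signs, see \cite{P94,BGH,BD}.

The lower tail has been studied mainly through the negative moments
$\E\|S\|^{-p}$, with $\sum a_i^2=1$. These are bounded uniformly in the
coefficients when $p<d-1$ \cite{GF}. Chasapis, Singh and Tkocz \cite{CST} showed,
again by bisubharmonicity, that the Gaussian limit maximizes them when
$0<p\le d-4$, and they settled the case $d=4$; for $d=3$ see \cite{CKT}. Even
with optimal constants for all $p<d-1$, however, Markov's inequality loses a
factor of order $\ln(1/u)$ as $u\downarrow0$, and a factor of order $\sqrt d$
for fixed $u\in(0,1)$. At the other end of the range, K\"onig and Rudelson
\cite[Proposition~5.1]{KR} proved that
\begin{equation}\label{eq:KR}
 \P(\|S\|\ge1)\ge\frac{2\sqrt3-3}{3+4/d}\qquad\text{if }\ \sum a_i^2=1.
\end{equation}

What remains of \eqref{eq:upper} when both events are replaced by their
complements? The resulting inequality is false for every $c$. Indeed,
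$\P(\|U_1+U_2\|\le u)$ is of order $u^{d-1}$ as $u\downarrow0$, while the
Gaussian probability is of order $u^d$. Our first result says that giving up
one degree of freedom repairs the inequality for all coefficients and all radii.

\begin{theorem}\label{th:1}
For all $d\ge2$, all real $a_1,\dots,a_n$ and all real $u$,
\begin{equation}\label{eq:main}
 \P(\|S\|\le u)\le c_d\,\P(a\|Z_{d-1}\|\le u),
 \qquad c_d:=\frac1{\P(\|Z_{d-1}\|^2\le d)}.
\end{equation}
For each $d$, no smaller constant will do. If $\|Z_{d-1}\|$ is replaced by a chi
variable with any real number $k>d-1$ of degrees of freedom, no finite constant
will do.
\end{theorem}

For instance, $c_2=1.18\dots$ and $c_3=1.28\dots$. The median of a gamma
distribution is less than its mean \cite{CR}, so $c_d<2$. Since $c_d\to2$, the
best dimension-free constant in \eqref{eq:main} is exactly $2$.

The second result shows at which radii the lost degree of freedom matters.
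For $u\ge0$, let
\begin{gather*}
 Q(u):=\sup\{\P(\|S\|\le u)\colon n\ge1,\ a_1^2+\dots+a_n^2=1\},\\
 T(u):=\P(\|U_1+U_2\|\le u\sqrt2\,),\qquad G_k(u):=\P(\|Z_k\|\le u\sqrt d\,).
\end{gather*}
All three functions depend on $d$. Taking $n=1$ gives $Q(u)=1$ for $u\ge1$.
Taking equal coefficients, with $n=2$ or $n\to\infty$, gives $Q\ge\max(T,G_d)$.

\begin{theorem}\label{th:2}
Let $u_d:=\frac12(2/e)^{d/2}$. As $d\to\infty$, uniformly in $u\in(0,1)$,
\begin{equation}\label{eq:asymp}
 Q(u)\sim\max\big(T(u),G_d(u)\big)\sim
 \begin{cases}T(u)&\text{if }0<u\le u_d,\\ G_d(u)&\text{if }u_d\le u<1.\end{cases}
\end{equation}
Moreover, there is an absolute constant $C$ such that
$Q(u)\le C\max(T(u),G_d(u))$ for all $d\ge2$ and all $u\in(0,1)$.
\end{theorem}

Here $\sim$ means that the ratio tends to $1$. The change of extremizer at $u_d$
is an analogue, for probabilities, of Haagerup's phase transition for moments
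\cite{H,CST}.

We use induction on $n$, as in \cite{BGH,NT}. As in \cite{NT}, removing a summand
replaces the centered ball by a shifted one. For the upper tail one only needs
shifted balls that contain the origin. For the lower tail the shifted ball may
miss the origin, and this is where the degree of freedom is lost. We handle that
case by interchanging the shift and the radius, and, for the smallest radii, by
means of the Poisson kernel.

Put $m:=d-1$, fix a unit vector $\omega$, and let $\theta:=U\cdot\omega$. For
$b\ge0$ and $u>0$, define
\[
 R=R_{b,u}:=\sup\{r\ge0\colon\|rU-b\omega\|\le u\},\qquad\sup\emptyset:=0.
\]
Thus $R=b\theta+\sqrt{u^2-b^2(1-\theta^2)}$, except that $R=0$ when $b>u$ and
$\theta<\sqrt{1-u^2/b^2}$. The case $a=0$ being trivial, we assume in all the
proofs that
\[
 a_1\ge\dots\ge a_n>0,\qquad a_1^2+\dots+a_n^2=1.
\]
We always write $\beta:=\sqrt{1-b^2}$. If $n\ge2$ and $b=a_n$, then
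$b^2\le1/n\le1/2$ and $S=\beta S'+bU_n$, where $S'$ is a normalized sum of $n-1$
terms. Let $F$ be the distribution function of $\|S'\|$. By spherical invariance,
\begin{equation}\label{eq:step}
 \P(\|S\|\le u)=\P\big(\big\|\beta\|S'\|U-b\omega\big\|\le u\big)
 \le\E F(R_{b,u}/\beta).
\end{equation}
We are thus led to ask when
\begin{equation}\label{eq:key}
 A_k(b,u):=\E G_k(R_{b,u}/\beta)\le G_k(u).
\end{equation}
The first three lemmas give sufficient conditions.

\begin{lemma}\label{lem:1}
Inequality \eqref{eq:key} holds if $k\in\{m,d\}$, $0\le b\le u\le1$ and $b<1$.
\end{lemma}

\begin{lemma}\label{lem:2}
Inequality \eqref{eq:key} holds if $k\in\{m,d\}$, $0<u<b\le1/\sqrt2$, and the
function $h_k(y):=(1+1/y)^{m/2}G_k(\sqrt y)$ is nonincreasing on $[u^2,\infty)$.
\end{lemma}

\begin{lemma}\label{lem:3}
Inequality \eqref{eq:key} holds if $k=m$ and $0<u<b\le1/\sqrt2$.
\end{lemma}

For $k=d$, Lemma~\ref{lem:1} is a companion of \cite[Lemma~3]{NT}, which gives
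the opposite inequality for $u^2\ge1+2/d$, also by differentiation in the shift.

Theorem~\ref{th:2} requires two more lemmas, one for each end of the interval
$(0,1)$. From here on, asymptotic notation refers to $d\to\infty$. It is uniform
in $n$, in the coefficients, and in $u$ within the indicated range.

\begin{lemma}\label{lem:4}
$Q(u)\le G_d(u)+o(1)$ for $0<u<1$.
\end{lemma}

\begin{lemma}\label{lem:5}
$Q(u)\le(1+o(1))\max(T(u),G_d(u))$ for $0<u\le1/4$.
\end{lemma}

We collect the standard formulas to be used. The density of $\theta$ on $(-1,1)$
is $\kappa(1-t^2)^{(d-3)/2}$, where $\kappa\sim\sqrt{d/(2\pi)}$. Hence
$\P(\theta\ge\sqrt{1-w^2})=\kappa w^m\int_0^1x^{m-1}(1-w^2x^2)^{-1/2}\dd x$ for
$0<w\le1$. This equals $1/2$ at $w=1$, and so, for $0<w<1$,
\begin{equation}\label{eq:cap}
 \frac\kappa m\,w^m\le\P\big(\theta\ge\sqrt{1-w^2}\,\big)
 \le w^m\min\Big(\frac12,\frac{\kappa}{m\sqrt{1-w^2}}\Big).
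\end{equation}
For $0<u<1$, the probability $T(u)=\P(\theta\ge1-u^2)$ corresponds to
$w^2=2u^2-u^4$.

Next, with $\nu:=d/2-1$ and $z_1<z_2<\cdots$ the positive zeros of the Bessel
function $J_\nu$,
\begin{equation}\label{eq:phi}
 \varphi(t):=\E e^{it\theta}=\Gamma(\nu+1)(2/t)^\nu J_\nu(t)
 =\prod_{j\ge1}(1-t^2/z_j^2),\qquad z_1>\nu;
\end{equation}
see \cite[\S\S15.3, 15.41]{W}. Comparing the coefficients of $t^2$ gives
$\sum z_j^{-2}=1/(2d)$.

Since $G_k'(u)$ is proportional to $u^{k-1}e^{-du^2/2}$, repeated integration by
parts yields
\begin{equation}\label{eq:M}
 G_k(u)=\frac{uG_k'(u)}k\,M_k(u^2),\qquad
 M_k(y):=1+\sum_{j\ge1}\frac{d^jy^j}{(k+2)(k+4)\cdots(k+2j)}.
\end{equation}
Therefore
\begin{equation}\label{eq:h'}
 (\ln h_k)'(y)=\frac1{2y}\Big(\frac k{M_k(y)}-\frac m{1+y}\Big).
\end{equation}

Finally, let $b\ne u$ and
$\rho:=\|b\omega+uU\|=\sqrt{b^2+u^2+2bu\theta}$. For every bounded Borel
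function $f$ with $f(0)=0$,
\begin{equation}\label{eq:angle}
 \E f(R_{b,u})=u^m\,\E\frac{f(\rho)\,(u+b\theta)_+}{\rho^d}.
\end{equation}
This is the formula for the solid angle. At the point $b\omega+uU$ of the shifted
sphere, the cosine of the angle between the outer normal and the ray from the
origin is $(u+b\theta)/\rho$. Rays leave the ball where this cosine is positive.
Central projection onto the unit sphere multiplies the surface element there by
the cosine and by $\rho^{-m}$.

\begin{proof}[Proof of Theorem~\ref{th:1}]
We show by induction on $n$ that $\P(\|S\|\le u)\le c_dG_m(u)$ for $u\ge0$.
Since $c_dG_m(1)=1$, this is clear if $u\ge1$ or $n=1$. If $n\ge2$ and $0<u<1$,
then \eqref{eq:step}, the induction hypothesis and Lemmas~\ref{lem:1}
and~\ref{lem:3} give
\[
 \P(\|S\|\le u)\le c_dA_m(a_n,u)\le c_dG_m(u).
\]
The case $u=0$ follows by letting $u\downarrow0$.

Equality holds for $n=1$ and $u=1$. The last assertion follows by letting
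$u\downarrow0$ in the bound $T(u)\ge\kappa u^m/m$, which is a consequence of
\eqref{eq:cap}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
The function $A_k$ is continuous in $b$, and $A_k(0,u)=G_k(u)$. So it suffices
to show that $\partial_bA_k\le0$ for $0<b<u$. In this range
$R^2-2bR\theta+b^2=u^2$. Define $\eta$ by $R^2=b^2+u^2+2bu\eta$. Then
\[
 \partial_bR=\frac{R\theta-b}{R-b\theta}=\frac{R\eta}{u+b\eta},\qquad
 \partial_b\frac R\beta=\frac R{\beta^3}\,\frac{\eta+bu}{u+b\eta}.
\]
Replacing $R$ by $\rho$ turns $\eta$ into $\theta$, so \eqref{eq:angle} gives
\[
 \partial_bA_k=\frac{u^m}{\beta^3}\,\E G_k'(\rho/\beta)\rho^{-m}(\theta+bu)
 =K\,\E\rho^{k-d}(\theta+bu)e^{-\lambda\theta},
\]
with $K>0$ and $\lambda:=dbu/\beta^2$. The factor $\rho^{k-d}$ is positive and
nonincreasing in $\theta$. Replacing it by its value at $\theta=-bu$ therefore
does not decrease the integrand. As $\theta$ is symmetric, it remains to prove
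that
\[
 \mu=\mu(\lambda):=\frac{\E\theta e^{\lambda\theta}}{\E e^{\lambda\theta}}\ge bu.
\]

Integration by parts gives
$\lambda\E(1-\theta^2)e^{\lambda\theta}=m\E\theta e^{\lambda\theta}$, that is,
$\lambda(1-\mu^2)=m\mu+\lambda\mu'$. By \eqref{eq:phi}, the ratio
$\mu/\lambda=\sum_j2/(z_j^2+\lambda^2)$ decreases in $\lambda$, so
$\lambda\mu'\le\mu$. Thus $\lambda(1-\mu^2)\le d\mu$, a known bound on a ratio
of Bessel functions \cite{A}. Since $u\le1$,
\[
 \frac\mu{1-\mu^2}\ge\frac\lambda d=\frac{bu}{1-b^2}\ge\frac{bu}{1-b^2u^2},
\]
and hence $\mu\ge bu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:2}]
For $u<b$ we have $(u+b\theta)_+\le b+u\theta$, and $\rho$ is symmetric in $b$
and $u$. Let $s:=\sqrt{\beta^2+u^2}$, so that $b<s<1$. Using \eqref{eq:angle}
twice, then homogeneity, and then Lemma~\ref{lem:1}, we get
\[
 A_k(b,u)\le\Big(\frac ub\Big)^m\E G_k(R_{u,b}/\beta)
 =\Big(\frac ub\Big)^mA_k\Big(\frac us,\frac bs\Big)
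 \le\Big(\frac ub\Big)^mG_k\Big(\frac bs\Big).
\]
Since $b^2+s^2=1+u^2$, the last expression equals
$G_k(u)\,h_k(b^2/s^2)/h_k(u^2)$. It remains to note that $b^2/s^2>u^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:3}]
Put $y_*:=(d+3)/d^2$. The function $(M_m(y)-1)/y$ increases from $d/(d+1)$ to
$\infty$, and
\[
 \frac{M_m(y)-1}y\ge\frac d{d+1}+\frac{d^2y}{(d+1)(d+3)}
 =1-\frac{1-y/y_*}{d+1}.
\]
By \eqref{eq:h'}, there is therefore a point $y_0\le y_*$ such that $h_m$
increases on $(0,y_0]$ and decreases on $[y_0,\infty)$. If $u^2\ge y_0$,
Lemma~\ref{lem:2} applies. So assume that $u^2<y_0$. The last display and
\eqref{eq:h'} also give $(\ln h_m)'(y)\le\frac12(1-y/y_*)$ on $(0,y_0]$, whence
\begin{equation}\label{eq:maxh}
 \max h_m=h_m(y_0)\le e^{y_*/4}h_m(u^2).
\end{equation}

Define $t\in(0,1)$ by $t/(1+t^2)=bu/(1+u^2)$. Then $t\le bu$, so that
$t^2\le y_*/2$, and
\[
 \rho^2+\beta^2=1+u^2+2bu\theta=\frac{1+u^2}{1+t^2}\,\|U+t\omega\|^2.
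\]
Insert $G_m(\rho/\beta)=h_m(\rho^2/\beta^2)\,\rho^m(\rho^2+\beta^2)^{-m/2}$ into
\eqref{eq:angle} and use \eqref{eq:maxh} to obtain
\begin{equation}\label{eq:ratio}
 \frac{A_m(b,u)}{G_m(u)}\le e^{y_*/4}(1+t^2)^{m/2}\,
 \E\frac{(u+b\theta)_+}{\rho\,\|U+t\omega\|^m}.
\end{equation}
Because $\rho^2=(u+b\theta)^2+b^2(1-\theta^2)$, the ratio $(u+b\theta)_+/\rho$ is
nondecreasing in $u$. So it is at most $\sqrt{(1+\theta)/2}$, its value at $u=b$.
By the Cauchy--Schwarz inequality, the square of the expectation in
\eqref{eq:ratio} is at most
\[
 \E\frac1{\|U+t\omega\|^{d-2}}\;\E\frac{(1+\theta)/2}{\|U+t\omega\|^d}
 =1\cdot\frac{(1-t)/2}{1-t^2}\le\frac1{2(1+t^2)}.
\]
The first factor was evaluated by Newton's theorem on the potential of a sphere
(it is trivially $1$ if $d=2$). The second is given by the Poisson formula for the
harmonic function $x\mapsto(1+x\cdot\omega)/2$ at the point $-t\omega$.
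Consequently,
\[
 \frac{A_m(b,u)}{G_m(u)}\le\frac{e^{y_*/4}(1+t^2)^{(d-2)/2}}{\sqrt2}
 \le\frac1{\sqrt2}\exp\frac{(d-1)(d+3)}{4d^2}\le\frac{e^{1/3}}{\sqrt2}<1,
\]
since $4d^2-3(d-1)(d+3)=(d-3)^2\ge0$ and $2/3<\ln2$.
\end{proof}

This completes the proof of Theorem~\ref{th:1}. In preparation for
Theorem~\ref{th:2}, put
\[
 V(u):=\frac{(du^2/2)^{d/2}}{\Gamma(d/2+1)},\qquad
 T_0(u):=\frac\kappa m\,(2u^2)^{m/2}.
\]
Then $G_d'(u)=V'(u)e^{-du^2/2}$, so that
\begin{equation}\label{eq:GV}
 e^{-d/32}V(u)\le e^{-du^2/2}V(u)\le G_d(u)\le V(u)\qquad(0<u\le1/4).
\end{equation}
By Stirling's formula,
\begin{equation}\label{eq:stirling}
 V(u)\sim\frac{(eu^2)^{d/2}}{\sqrt{\pi d}},\qquad T_0(u)\sim\frac{u_d}u\,V(u)
 \qquad(u>0).
\end{equation}
Together with \eqref{eq:cap}, these relations give
\begin{equation}\label{eq:ranges}
\begin{aligned}
 &T(u)\sim T_0(u)\ \text{ and }\ G_d(u)\sim V(u)&&\text{for }0<u\le1/d,\\
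 &T(u)\le2T_0(u)=o(G_d(u))&&\text{for }1/d\le u\le1/4.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:4}]
We may assume that $n\ge2$. Let $S_i:=a_1U_1+\dots+a_iU_i$ and
$\sigma_i^2:=a_1^2+\dots+a_i^2$. For $i\ge2$, the variable
$\theta_i:=U_i\cdot S_{i-1}/\|S_{i-1}\|$ is almost surely defined, is distributed
as $\theta$, and is independent of $U_1,\dots,U_{i-1}$. We have
\[
 \|S_i\|^2-\sigma_i^2=\sum_{j=2}^i2a_j\|S_{j-1}\|\theta_j,\qquad
 \E(\|S_i\|^2-\sigma_i^2)^2=\frac4d\sum_{j=2}^ia_j^2\sigma_{j-1}^2
 \le\frac{2\sigma_i^4}d,
\]
and hence $\E(\|S_i\|-\sigma_i)^2\le2\sigma_i^2/d$.

Let $\chi_2,\dots,\chi_n$ be copies of $\|Z_d\|/\sqrt d$, independent of each
other and of the $U_i$. Then $\E(\chi_i-1)^2\le\E(\chi_i^2-1)^2=2/d$. The sum
$W:=\sum_{i=2}^n2a_i\sigma_{i-1}\chi_i\theta_i$ is centered normal, with variance
$v^2=\frac4d\sum_{i=2}^na_i^2\sigma_{i-1}^2\in(0,2/d]$. By orthogonality,
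\[
 \E(\|S\|^2-1-W)^2
 =\frac4d\sum_{i=2}^na_i^2\,\E(\|S_{i-1}\|-\sigma_{i-1}\chi_i)^2\le\frac{8v^2}d.
\]
Let $\Phi$ be the standard normal distribution function. Chebyshev's inequality
at the level $vd^{-1/3}$ now gives, for $u<1$,
\[
 \P(\|S\|\le u)\le\Phi\Big(\frac{u^2-1}v\Big)+9d^{-1/3}
 \le\Phi\big((u^2-1)\sqrt{d/2}\,\big)+9d^{-1/3}.
\]
The right-hand side is $G_d(u)+o(1)$, by the central limit theorem for
$\|Z_d\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:5}]
We follow the scheme of Haagerup \cite{H} and Ball \cite{Ball}, which was applied
to Bessel functions in, e.g., \cite{Br,CST}. A large coefficient is treated
directly, and otherwise H\"older's inequality is applied to a Fourier integral.
We take $d$ large throughout.

Suppose first that $a_1^{-2}\le2+d^{-3/2}$. Then $u<a_1$. Conditioning on
$\|S-a_1U_1\|$ as in \eqref{eq:step} and using \eqref{eq:cap}, we get
\[
 \P(\|S\|\le u)\le\P(R_{a_1,u}>0)
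 =\P\Big(\theta\ge\sqrt{1-u^2/a_1^2}\,\Big)
 \le\frac{(1+o(1))\,T_0(u)}{\sqrt{1-3u^2}}.
\]
By \eqref{eq:ranges}, this suffices.

Suppose now that $a_i^{-2}>2+d^{-3/2}$ for all $i$; in particular, $n\ge3$. Let
$\psi$ be the function \eqref{eq:phi} with $d+2$ in place of $d$, so that
$\psi(\|\cdot\|)$ is the characteristic function of the uniform distribution on
the unit ball in $\R^d$. For $\alpha\ge1/2$ one has $|J_\alpha(t)|\le1$ for
$t>0$, and $J_\alpha(t)^2\le\frac2\pi(t^2-\alpha^2)^{-1/2}$ for $t>\alpha$
\cite[\S\S13.42, 13.74]{W}. Using the first bound for $t\le d$ and the second for
$t>d$, we get $tJ_\nu(t)^2\le d$. The first bound also gives
$|\psi(t)|\le(d/t)^{d/2}$. Thus
\begin{equation}\label{eq:decay}
 |\varphi(t)|\le(t_0/t)^{m/2},\qquad|\psi(t)|\le\min(1,d/t),
\end{equation}
where $t_0^{m/2}:=2^\nu\Gamma(\nu+1)\sqrt d$. Let
$N:=\int_0^\infty e^{-x^2/(2d)}x^m\dd x=\frac12(2d)^{d/2}\Gamma(d/2)$. By
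Stirling's formula,
\begin{equation}\label{eq:t0}
 t_0/\nu\to2/e<3/4,\qquad t_0^m/N=d^{O(1)}e^{-d/2}.
\end{equation}

The characteristic function of $S$ is integrable by \eqref{eq:decay}, and Fourier
inversion gives
\[
 \P(\|S\|\le u)=\frac{V(u)}N\int_0^\infty\psi(ux)\prod_{i=1}^n\varphi(a_ix)\,x^m\dd x.
\]
The same formula, with $e^{-x^2/(2d)}$ in place of the product, gives $G_d(u)$.
By H\"older's inequality with the exponents $a_i^{-2}$, it is enough to bound
\[
 \frac{V(u)}N\int_0^\infty|\psi(ux)|\,|\varphi(x/\sqrt s)|^s\,x^m\dd x
 =I_1+I_2+I_3
\]
uniformly in $s\ge2+d^{-3/2}$. Here $I_1,I_2,I_3$ correspond to $t:=x/\sqrt s$
lying in $[0,\nu]$, $[\nu,t_1]$ and $[t_1,\infty)$, with $t_1:=e^{d/50}$.

By \eqref{eq:phi}, $0\le\varphi(t)\le e^{-t^2/(2d)}$ on $[0,\nu]$, and $\psi\ge0$
on $[0,d/2]$. In particular, $\psi(ux)\ge0$ for $x\le2d$. Since
$\P(\|Z_d\|^2\ge4d)\le e^{-d/2}$, we conclude from \eqref{eq:GV} that
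\[
 I_1\le G_d(u)+2V(u)\,\P(\|Z_d\|^2\ge4d)=(1+o(1))\,G_d(u).
\]

Put $p:=(s-2)m/2$. By \eqref{eq:decay} and \eqref{eq:t0}, $I_2$ and $I_3$ are at
most the integrals, over the respective ranges of $t$, of
\[
 d^{O(1)}\,V(u)\,(s/e)^{d/2}\min\Big(1,\frac d{ut}\Big)\Big(\frac{t_0}t\Big)^p.
\]
For $t\ge\nu$ we have $(t_0/t)^m\le(3/4)^d$. Also,
\[
 \max_{s>0}\frac se\Big(\frac34\Big)^{s-2}=\frac{16}{9e^2\ln(4/3)}
 =0.836\ldots<e^{-1/6}.
\]
Hence $I_2\le d^{O(1)}V(u)\,e^{d/50-d/12}=o(G_d(u))$, by \eqref{eq:GV}.

Finally, $(s/2)^{d/2}\le e^{(s-2)d/4}\le e^p$ and $p\ge1/(3\sqrt d)$. So, by
\eqref{eq:stirling},
\[
 I_3\le d^{O(1)}\,\frac{V(u)(2/e)^{d/2}}{up}\Big(\frac{et_0}{t_1}\Big)^p
 \le d^{O(1)}\,T_0(u)\,e^{-\sqrt d/200}=o(T_0(u)).
\]
Adding the three bounds and using \eqref{eq:ranges} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
For $u\le1/4$, both relations in \eqref{eq:asymp} follow from Lemma~\ref{lem:5},
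\eqref{eq:stirling} and \eqref{eq:ranges}. For $1/4\le u<1$, it is enough to show
that $Q(u)\le(1+o(1))G_d(u)$. We run the induction again. This time we must
bound separately the probability that a step leads to a radius $R/\beta\ge1$,
where $Q$ jumps to $1$.

Let $n\ge2$, $b=a_n$, $1/5\le u<1$ and $\delta:=1-u^2$, and suppose that
$z:=\delta\sqrt d\ge2$. If $R\ge\beta$, then $b\theta\le\beta\le R$. As
$\|rU-b\omega\|$ increases in $r\ge b\theta$, it follows that
$\|\beta U-b\omega\|\le u$. This means that $\theta\ge\delta\sqrt q$, where
$q:=1/(4b^2\beta^2)\ge\max(1,n/4)$. By \eqref{eq:cap}, Bernoulli's inequality and
the bound $m\delta^2\ge2$,
\[
 \P(R\ge\beta)\le(1-q\delta^2)_+^{m/2}\le(1-\delta^2)^{qm/2}
 \le(1-\delta^2)^{m/2}e^{1-n/4}.
\]

On the other hand, for $0\le j\le1/(2\delta)$ the $j$th term of $M_d(u^2)$ is at
least $(1-j\delta)e^{-2j^2/d}\ge\frac12e^{-1/2}$. Thus $M_d(u^2)\ge1/(7\delta)$,
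and \eqref{eq:M} and \eqref{eq:stirling} give
\[
 G_d(u)=V(u)e^{-du^2/2}M_d(u^2)
 \ge\frac{1+o(1)}{7\sqrt\pi\,z}\,\big((1-\delta)e^\delta\big)^{d/2}.
\]
Now $1-\delta^2\ge1/25$ and $(1+\delta)e^{-\delta}\le e^{-\delta^2/4}$. So,
with an absolute constant $K$,
\[
 \P(R\ge\beta)\le Kze^{-z^2/8}e^{-n/4}\,G_d(u).
\]
Given $\vp>0$, we can therefore fix $L=L(\vp)\ge2$ so that
\begin{equation}\label{eq:jump}
 \P(R\ge\beta)\le\frac\vp{n^2}\,G_d(u)
 \qquad\text{if }u\ge1/5\text{ and }1-u^2\ge L/\sqrt d.
\end{equation}

Take $d$ so large that the following two statements hold.
\begin{enumerate}
\item[(i)] $Q(u)\le(1+\vp)G_d(u)$ whenever $0<1-u^2\le L/\sqrt d$. This follows
from Lemma~\ref{lem:4}, since $G_d(u)\ge\Phi(-L/\sqrt2)-o(1)$ in that range.
\item[(ii)] $h_d$ is nonincreasing on $[1/25,\infty)$. This follows from
\eqref{eq:h'}, since $M_d(y)\ge(1-o(1))(1+y+y^2)$ uniformly in $y\ge0$.
\end{enumerate}
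We claim that, with $C_n:=1+2\vp-\vp/n$,
\begin{equation}\label{eq:ind}
 \P(\|S\|\le u)\le C_nG_d(u)+Q(1/5)\qquad(0\le u<1).
\end{equation}
This is trivial if $n=1$ or $u\le1/5$, and it follows from (i) if
$1-u^2\le L/\sqrt d$. In the remaining case $A_d(b,u)\le G_d(u)$, by (ii) and
Lemmas~\ref{lem:1} and~\ref{lem:2}. So \eqref{eq:step}, the induction hypothesis
and \eqref{eq:jump} give
\[
 \P(\|S\|\le u)\le C_{n-1}A_d(b,u)+Q(1/5)+\P(R\ge\beta)
 \le\Big(C_{n-1}+\frac\vp{n^2}\Big)G_d(u)+Q(1/5),
\]
which proves \eqref{eq:ind}.

By Lemma~\ref{lem:5}, \eqref{eq:GV} and \eqref{eq:ranges},
\[
 Q(1/5)\le2V(1/5)\le2(4/5)^de^{d/32}G_d(1/4)=o(G_d(1/4)).
\]
Thus $Q(u)\le(1+2\vp+o(1))G_d(u)$ for $1/4\le u<1$, and \eqref{eq:asymp} follows.

For each fixed $d\ge2$, the ratio $Q/T$ is bounded on $(0,1)$, by
Theorem~\ref{th:1} and the bound $T(u)\ge\kappa u^m/m$. Together with
\eqref{eq:asymp}, this gives the last assertion.
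\end{proof}

Theorem~\ref{th:1} extends to random lengths and to balls with any center. In
this form it bounds the concentration function of a sum of spherically invariant
vectors, with no moment assumptions.

\begin{cor}
Let $d\ge2$. Suppose that $X_1,\dots,X_n,Z_{d-1}$ are independent and that each
$X_i$ has a spherically invariant distribution in $\R^d$. For all $x\in\R^d$ and
real $u$,
\[
 \P(\|X_1+\dots+X_n-x\|\le u)\le c_d\,
 \P\bigg(\sqrt{\frac{\|x\|^2+\|X_1\|^2+\dots+\|X_n\|^2}d}\;\|Z_{d-1}\|\le u\bigg).
\]
\end{cor}

Indeed, the sum of the $X_i$ is spherically invariant, so the left-hand side does
not change when $-x$ is replaced by $\|x\|U$ with an independent $U$. Given the
lengths $\|X_i\|$, we may then apply \eqref{eq:main} to $n+1$ summands. The same
conditioning was used for upper tails in \cite{NT,P16}.

Letting $u\uparrow1$ in Theorem~\ref{th:2}, or just in Lemma~\ref{lem:4}, shows
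that the best possible lower bound in \eqref{eq:KR} tends to $1/2$ as
$d\to\infty$. This confirms the conjecture for scalar coefficients made by
Chasapis, Liu and Tkocz \cite[Section~4.3]{CLT}. Theorem~\ref{th:2} determines
$Q$ only asymptotically, and we do not know whether $Q=\max(T,G_d)$ on $(0,1)$ in
any fixed dimension.

\end{document}
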